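\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\wds}{WDS}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Step Numbers of the WDS Method in Checking Positivity of Integral Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Consider integral forms of degree $d\ge2$ in $n\ge2$ variables with coefficients bounded by $M$, and put
$L=n(d-1)^{n-1}\ln\bigl(M\binom{n+d-1}{n}\bigr)$.
We show that $O(nL)$ steps of weighted difference substitution (WDS) prove that such a form is positive definite on the simplex,
and that $O(L)$ steps prove that it is not positive semidefinite.
The factor $n$ is saved because the vertices of iterated barycentric subdivisions approach every point at a rate independent of the dimension.
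We also give matching lower bounds in two cases.
For fixed $n$, $d\ge4$ and $M\ge\max\{d,256\}$, both step numbers have worst-case order $d^{n-1}\ln M$.
For quadratic forms with $n\ge5$ and $M$ large in terms of $n$, the orders are $n^2\ln M$ and $n\ln M$ respectively.\\[2mm]
\textbf{Key words:}
integral form; weighted difference substitution; barycentric subdivision; positivity\\[2mm]
\textbf{AMS subject classification:} 26C99, 26D99, 11G50

\section{Introduction}
Positivity of a form on the nonnegative orthant has to be checked in control theory, in optimization and in automated proofs of inequalities.
The difference substitution method of Yang \cite{yang} does this by changing variables repeatedly and reading the signs of coefficients.
For the weighted version, \textbf{WDS}, Yao \cite{yao} proved termination when the form is \textbf{positive definite} (PD) or not \textbf{positive semidefinite} (PSD).
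Hou and Shao \cite{hs} made this effective for integral forms. In both cases their step bound has order
$$
n\left(d^n\ln (2M)+d^{n+1}\ln n+nd^n\ln d\right),
$$
where $n$ is the number of variables, $d$ is the degree and $M$ bounds the coefficients.

Their proof combines the estimate of Jeronimo and Perrucci \cite{jp} for the minimum with the factor $(n-1)/n$ by which barycentric subdivision shrinks diameters.
Better ingredients are now available.
Emiris, Mourrain and Tsigaridas \cite{emt} bound a positive minimum with the exponent $nd(d-1)^{n-2}$ of $M$ in place of $d^n$,
and Bernstein coefficients converge quadratically under subdivision, see Leroy \cite{leroy}.
Arguments based on these results still lose a factor of order $n$ through the diameter estimate.
We know of no published lower bounds for the step numbers.

In this paper we remove that factor from the bound for forms which are not PSD, and we prove that it cannot be removed for PD forms, already when $d=2$.
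Our bound for PD forms refines what the results just cited would give.
The main new points are the bound for forms which are not PSD and the lower bounds.
The latter determine the order of both step numbers for fixed $n$ (with $d\ge4$, $M\ge\max\{d,256\}$), and for $d=2$ (with $n\ge5$, $M$ large in terms of $n$).
For $d\ge3$ the exact dependence on $n$ remains open.

\section{Main Results}
We use the notation of \cite{yao,hs}. Throughout, $n\ge2$, $d\ge2$ and $M\ge1$.
Let $T_n$ be the $n\times n$ matrix whose $(i,j)$ entry is $1/j$ for $i\le j$ and $0$ for $i>j$.
The \emph{WDS matrices} are the $n!$ matrices $PT_n$, where $P$ is a permutation matrix.
A product of $m$ of them is called a \emph{word} of length $m$, and
$$
\wds^{(m)}(f)=\{f(Ax): A\text{ is a word of length }m\}.
$$
Put $u(x)=x_1+\dots+x_n$ and $\Delta_n=\{x\in\mathbb R^n: x_i\ge0,\ u(x)=1\}$, and let $e_1,\dots,e_n$ be the vertices of $\Delta_n$.
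A form is PD, or PSD, if its minimum in $\Delta_n$ is positive, or nonnegative.
It \emph{has complete monomials} if every monomial of its degree occurs in it.
We write $|x|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute values of the coordinates or coefficients, and $[\,\cdot\,]$ for the integer part. Finally, let
$$
C_1=\frac1{d\,n^d}\left(1+M\binom{n+d-1}{n}\right)^{-n(d-1)^{n-1}},\qquad K=\frac{4Md^2}{C_1}.
$$

\begin{theorem}\label{thm:upper}
Let $f\in\mathbb Z[x_1,\dots,x_n]$ be a form of degree $d$ whose coefficients have absolute value at most $M$. Then
\begin{enumerate}
\item $f$ is PD if and only if, for some $m\le C_p$, every form in $\wds^{(m)}(f)$ has complete monomials and positive coefficients;
\item $f$ is not PSD if and only if, for some $m\le C_{nps}$, some form in $\wds^{(m)}(f)$ has complete monomials and negative coefficients,
\end{enumerate}
where
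$$
C_p=\left[\frac{\ln K}{2\ln\frac n{n-1}}\right]+1,\qquad
C_{nps}=\min\left\{\left[3\log_2(n^4K)\right],\ \left[\frac{\ln K}{\ln\frac n{n-1}}\right]+1\right\}.
$$
\end{theorem}

Since $n(d-1)^{n-1}\le d^n$ and $\binom{n+d-1}{n}\le d^n$, the number $K$ is at most the arguments of the logarithms in the bounds of \cite{hs}.
So both bounds are smaller than those of \cite{hs} for all $M,n,d$.

The proof also decides the positivity of $f$ completely in $O(\ln K)$ steps.
Let $\kappa$ be the least coefficient of a pure power $x_i^d$ among the forms in $\wds^{(m)}(f)$, where $m=[2\log_2(n^5K)]$.
\begin{enumerate}
\item If $\kappa\ge C_1$, then $f$ is PD.
\item If $0\le\kappa<C_1$, then $f$ is PSD and has a zero in $\Delta_n$.
\item If $\kappa<0$, then $f$ is not PSD.
\end{enumerate}

Denote by $m_p(M,n,d)$ and $m_{nps}(M,n,d)$ the least integers that can replace $C_p$ and $C_{nps}$ in Theorem \ref{thm:upper} for all $f$.

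\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item If $d\ge4$ and $M\ge256$, then $m_p(M,n,d)$ and $m_{nps}(M,n,d)$ are both at least
$$
\left([d/2]^{n-1}-1\right)\frac{\ln(M/225)}{2\ln(2n)}.
$$
Hence, for fixed $n$, both have exact order $d^{n-1}\ln M$ in the range $d\ge4$, $M\ge\max\{d,256\}$.
\item If $n\ge5$, there is a constant $c(n)$ such that, for all $M$,
\begin{align*}
\frac{n(n-\log_2(2n))}{4}\ln M-c(n)&\le m_p(M,n,2)\le\frac{n(n+1)}2\ln M+c(n),\\
\frac{n-\log_2n}{2}\log_2M-c(n)&\le m_{nps}(M,n,2)\le3(n+1)\log_2M+c(n).
\end{align*}
\end{enumerate}
\end{theorem}

For $d=2$ the coefficient of $\ln M$ in both bounds of \cite{hs} has order $n2^n$.
Theorem \ref{thm:lower} gives the true coefficients within factors that tend to $2$ and $6$ as $n\to\infty$.

\section{Estimate for nonzero minima of integral forms in the simplex}
Deformation is used to bound minima in \cite{jp}, and it is combined with resultant estimates in \cite{emt,jpt}.
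We follow this method. Working on the surface of a cube avoids substitutions that would enlarge the coefficients.

\begin{lemma}[{\cite[Lemma 1.3]{sombra}}]\label{lem:res}
If $g_1,\dots,g_k$ are complex forms of degree $e\ge1$ in $k$ variables, then
$|\Res(g_1,\dots,g_k)|\le\prod_i\|g_i\|_1^{e^{k-1}}$.
\end{lemma}

\begin{lemma}\label{lem:min}
Let $f$ be as in Theorem \ref{thm:upper} and $\mu=\min_{\Delta_n}f$. If $\mu\ne0$, then $|\mu|\ge C_1$.
\end{lemma}

\begin{proof}
Let $X=\{x\in[0,1]^n:\max_ix_i=1\}$ and $\nu=\min_Xf$.
As $\mu=\min_X f/u^d$ and $1\le u\le n$ on $X$, we have $\nu\ne0$ and $|\mu|\ge n^{-d}|\nu|$.

For $s>0$ let $\nu_s$ be the minimum of $f+\frac sd\sum_ix_i^d$ on $X$, and choose a minimal point.
Along some sequence $s\to0$, the same coordinates of this point equal $0$, the same $j\ge1$ coordinates equal $1$, and the remaining $k-1$ lie in $(0,1)$.
Replace these three groups of variables in $f$ by $0$, by $y_k$ and by $y_1,\dots,y_{k-1}$.
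This gives an integral form $g(y_1,\dots,y_k)$ with $k\le n$ and $\|g\|_1\le\|f\|_1$. Define
$$
R(s,t)=\Res\left(\partial_1g+sy_1^{d-1},\dots,\partial_{k-1}g+sy_{k-1}^{d-1},\ \partial_kg-ty_k^{d-1}\right)\in\mathbb Z[s,t].
$$
Its part of highest degree is $\pm(s^{k-1}t)^{(d-1)^{k-1}}$, so $R\ne0$.
At the minimal point the first $k-1$ forms vanish. By Euler's identity the last one vanishes there for $t=d\nu_s-js$.
Let $R_0(t)$ be the nonzero coefficient of the lowest power of $s$ in $R$.
Dividing $R(s,d\nu_s-js)=0$ by that power and letting $s\to0$, we get $R_0(d\nu)=0$.

We have $\sum_i\|\partial_ig\|_1=d\|g\|_1$ and $\frac dn\|f\|_1\le M\binom{n+d-1}{n}$. So the AM--GM inequality gives
$$
\prod_{i=1}^k(1+\|\partial_ig\|_1)\le\left(1+\frac{d\|f\|_1}k\right)^k\le\left(1+\frac{d\|f\|_1}n\right)^n\le\left(1+M\binom{n+d-1}{n}\right)^n.
$$
By Lemma \ref{lem:res}, $|R(s,t)|\le Z:=(dn^dC_1)^{-1}$ for $|s|=|t|=1$. By Cauchy's estimate, $|R_0(t)|\le Z$ for $|t|=1$.
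The lowest nonzero coefficient of $R_0$ is an integer, so by Jensen's formula each nonzero root of $R_0$ has modulus at least $1/Z$.
Hence $|\nu|\ge n^dC_1$.
\end{proof}

\section{WDS and barycentric subdivision}
For a word $A$ of length $m$, call $A\Delta_n$ a \emph{cell of depth $m$}. Its vertices are the columns of $A$, and we call them \emph{vertices of depth $m$}.
Multiplying $A$ on the right by a WDS matrix amounts to ordering these vertices as $v_1,\dots,v_n$ and replacing $v_i$ by $(v_1+\dots+v_i)/i$.
Thus the cells of depth $m$ form the $m$-th barycentric subdivision of $\Delta_n$ \cite{yao,hs}.
A vertex of depth $m$ is also a vertex of every larger depth.
Subdividing a face of a cell produces faces of cells of the next depth, since the vertices of the face may be put first.

The classical diameter estimate, valid in any norm, is the following.

\begin{lemma}[\cite{spanier}]\label{lem:diam}
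A cell of depth $m$ has $\|\cdot\|_1$-diameter at most $2\left(\frac{n-1}n\right)^m$.
\end{lemma}

Higher-dimensional volumes shrink much faster. For a simplex $\tau$, let $V_j(\tau)$ be the maximum of
$|(x_1-x_0)\wedge\dots\wedge(x_j-x_0)|$ over $x_0,\dots,x_j\in\tau$.
The wedge product is affine in each $x_i$, so the maximum is attained at vertices.

\begin{lemma}\label{lem:vol}
If $\tau$ has at most $N$ vertices and $\tau'$ is a simplex of its barycentric subdivision, then
$V_j(\tau')\le(1-N^{-1/j})^jV_j(\tau)$.
\end{lemma}

\begin{proof}
Any $j+1$ distinct vertices $b_0,\dots,b_j$ of $\tau'$, suitably ordered, are the barycenters of sets $S_0\subsetneq\dots\subsetneq S_j$ of vertices of $\tau$.
Let $c_0=b_0$, let $c_i$ be the barycenter of $S_i\setminus S_{i-1}$, and put $t_i=\#S_{i-1}/\#S_i$.
Then $b_i=t_ib_{i-1}+(1-t_i)c_i$, so the wedge product of the $b_i$ is $\prod_i(1-t_i)$ times that of the $c_i\in\tau$.
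Since $\prod_it_i\ge1/N$, two uses of AM--GM give
$$
\prod_i(1-t_i)\le\Bigl(1-\frac1j\sum_it_i\Bigr)^j\le(1-N^{-1/j})^j. \qedhere
$$
\end{proof}

The next lemma is the source of the saving in $C_{nps}$. Instead of following the cells which contain a given point, we move the point slightly whenever its cell has become thin.
Tinarrage \cite{tinarrage} has a dimension-free covering bound for a single subdivision, which he iterates by recomputing a Delaunay triangulation. Here the triangulation is prescribed.

\begin{lemma}\label{lem:net}
Let $p$ lie in a face $\Phi$ of $\Delta_n$, possibly $\Delta_n$ itself, and let $0<r\le1$.
There is a vertex $v\in\Phi$ of depth at most $4\log_2(1/r)+10\log_2n$ with $\|v-p\|_1\le r$.
\end{lemma}

\begin{proof}
Put $N_0=1$, $N_i=2^{2^{i-1}}$ for $i\ge1$, and $\theta_i=1-N_{i+1}^{-1/N_i}$.
Then $\theta_0=\theta_1=\theta_2=\frac12$ and $\theta_3=1-2^{-1/2}<2^{-7/4}$.
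For $i\ge4$ we have $\theta_i\le(\ln N_{i+1})/N_i\le2^{-(2^{i-1}-i)}$.
The numbers $2^{i-1}-i=4,11,26,\dots$ at least double at each step, so
\begin{equation}\label{eq:sum}
\sum_{i\ge0}\frac1{\log_2(1/\theta_i)}\le3+\frac47+\frac14+\frac1{11}+\frac2{26}<4.
\end{equation}

Let $\varepsilon=\sqrt2\,r/n^2$. We maintain a face $\tau$ of a cell and a point $x\in\tau$, starting with $\tau=\Phi$ and $x=p$.
There is one stage for each $i$ with $N_i<n$, taken in decreasing order of $i$.
Stage $i$ begins with at most $N_{i+1}$ vertices in $\tau$ and ends with at most $j=N_i$.

First subdivide $\tau$ exactly $\lceil\log_2(n^2/r)/\log_2(1/\theta_i)\rceil$ times, each time keeping a simplex which contains $x$.
As $\Delta_n$ has Euclidean diameter $\sqrt2$, Lemma \ref{lem:vol} now gives $V_j(\tau)\le\varepsilon^j$.

Next we remove vertices, as in the proof of Carath\'eodory's theorem.
Suppose $\tau$ has more than $j$ vertices $v_l$, and select $j+1$ of them.
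The norm of their wedge product is the product of the distances of each from the affine hull of the preceding ones, so one such distance is at most $\varepsilon$.
Hence there are real numbers $a_l$, one of them equal to $1$, with $\sum a_l=0$ and $|\sum a_lv_l|\le\varepsilon$.
Write $x=\sum\lambda_lv_l$ in barycentric coordinates and let $s=\min_{a_l>0}\lambda_l/a_l\le1$.
The point $x-s\sum a_lv_l$ lies in a facet of $\tau$ and within $\varepsilon$ of $x$.
Replace $x$ and $\tau$ by this point and this facet. This does not increase $V_j(\tau)$, so we may repeat until at most $j$ vertices remain.

After stage $0$, $x$ is a vertex $v\in\Phi$. There were at most $n-1$ removals, so $\|v-p\|_1\le\sqrt n\,(n-1)\varepsilon\le r$.
Since $N_i\ge2^i$, there are at most $\lceil\log_2n\rceil\le2\log_2n$ stages.
By \eqref{eq:sum}, the number of subdivisions is at most $4\log_2(n^2/r)+2\log_2n$.
\end{proof}

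We also need to know how cells behave near a vertex.
The $j$-th column of $T_n^{-1}$ is $je_j-(j-1)e_{j-1}$. Hence, for every word $A$ of length $m$,
\begin{equation}\label{eq:inv}
\|A^{-1}x\|_1\le(2n)^m\|x\|_1.
\end{equation}

\begin{lemma}\label{lem:star}
Let $p$ be a vertex of depth $m$, and let $t\ge0$ be an integer.
\begin{enumerate}
\item[(a)] Some cell of depth $m+t$ lies within $\|\cdot\|_1$-distance $2n\,2^{-t}$ of $p$.
\item[(b)] Every vertex $v\ne p$ of depth $m+t$ satisfies $\|v-p\|_1\ge(2n)^{-m}2^{-t}$.
\item[(c)] Some cell of depth $m+t$ has $p$ as a vertex, and has a vertex $v$ with $\|v-p\|_1\ge(2n)^{-m}\left(\frac n{n+2}\right)^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a cell of depth $m$ with vertices $v_1=p,v_2,\dots,v_n$, and subdivide repeatedly without reordering.
A bound $\|v_i-p\|_1\le\rho(i-1)$ for all $i$ holds initially with $\rho=2$, and each step halves $\rho$.

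(b) Let $\chi$ be the function which is affine on each cell of depth $m$, vanishes at $p$, and equals $1$ at all other vertices of depth $m$.
By \eqref{eq:inv}, $\chi$ has Lipschitz constant at most $(2n)^m$ for $\|\cdot\|_1$ on each such cell, hence on $\Delta_n$. So $\|v-p\|_1\ge(2n)^{-m}\chi(v)$.
A new vertex is the mean of at least two vertices of a cell, and at most one of these is $p$. By induction on $t$, $\chi(v)\ge2^{-t}$.

(c) Start with a cell of depth $m$ having $p$ as a vertex. At each step put $p$ first and reverse the order of the other vertices.
The vector of values of $\chi$ at these $n-1$ vertices is initially $\mathbf1=(1,\dots,1)^T$, and each step multiplies it by $D^{-1}S$.
Here $D=\diag(2,\dots,n)$, and $S_{ij}$ is $1$ for $i+j\ge n$ and $0$ otherwise.
Since $S$ is symmetric, the spectral radius of $D^{-1}S$ is at least
$$
\frac{\mathbf1^TS\mathbf1}{\mathbf1^TD\mathbf1}=\frac{1+\dots+(n-1)}{2+\dots+n}=\frac n{n+2}.
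$$
The largest entry of $(D^{-1}S)^t\mathbf1$ is the maximum row sum norm of $(D^{-1}S)^t$, so it is at least $(n/(n+2))^t$.
\end{proof}

Part (b) with $p=e_1$ and $m=0$ shows that the coefficient $4$ in Lemma \ref{lem:net} cannot be replaced by a number less than $1$.

\section{Vertices of large height}\label{sec:height}
The lower bounds for quadratic forms need a vertex of small depth which has a very large denominator, but is cut out by linear equations with small integer coefficients.
In this section $n\ge5$, and all constants, explicit or implied, depend only on $n$.

Let $G$ be the group of invertible complex matrices whose columns have sum $1$. It is a Zariski open subset of an affine space.

\begin{lemma}\label{lem:dense}
The words are Zariski dense in $G$.
\end{lemma}

\begin{proof}
The Zariski closure in $G$ of a subsemigroup is an algebraic subgroup. Ours contains $T_n$, hence all permutation matrices. Let $\mathfrak g$ be its Lie algebra.
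By Bertrand's postulate there is a prime $q\ge5$ with $n/2<q\le n$.
No multiplicative relation among the eigenvalues $1,\frac12,\dots,\frac1n$ of $T_n$ involves $1/q$.
So the closure of the powers of $T_n$ contains the one-parameter group which scales the eigenvector for $1/q$ and fixes the other eigenvectors.
Therefore $a\alpha\in\mathfrak g$, where the column $a$ and the row $\alpha$ are the right and left eigenvectors for $1/q$:
$$
a_i=(-1)^{q-i}\binom{q-1}{i-1},\qquad\alpha_i=\binom{i-1}{q-1}.
$$

Permutations of $\{1,\dots,q-1\}$ fix $\alpha$, and $a_1\ne a_2$. Conjugating and subtracting, we get $(e_1-e_i)\alpha\in\mathfrak g$ for all $i<q$.
Since $a$ is $e_q-e_1$ plus a combination of these vectors $e_1-e_i$, also $(e_1-e_q)\alpha\in\mathfrak g$.

Consider the space of rows $\beta$ with $(e_1-e_2)\beta\in\mathfrak g$.
It is invariant under permutations of $\{3,\dots,n\}$ and of $\{1,2\}$, and it contains $\alpha$.
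As $\alpha_1=\alpha_2=\alpha_3=0$ and $\sum\alpha_i>0$, it contains $e_3^T,\dots,e_n^T$.
It also contains the row obtained from $\alpha$ by exchanging entries $2$ and $q$, hence $e_2^T$ and $e_1^T$.
Thus $\mathfrak g$ contains all matrices $(e_i-e_j)\beta$. These span the Lie algebra of the connected group $G$.
\end{proof}

Let $v$ run over $\infty$ and the primes. Write $\|\cdot\|_v$ for the Euclidean norm if $v=\infty$, and for the $v$-adic maximum norm otherwise.
The \emph{height} of a subspace $W\subset\mathbb Q^n$ is $h(W)=\sum_v\ln\|w\|_v$, where $w$ is the wedge product of a basis. We put $h(p)=h(\mathbb Qp)$.
We use the following standard facts \cite[Chapter I]{schmidt}:
\begin{itemize}
\item $e^{h(W)}$ is the covolume of $W\cap\mathbb Z^n$, and $h(W^\perp)=h(W)$;
\item $h(gW)-h(W)$ is bounded for fixed $g\in GL_n(\mathbb Q)$;
\item for all subspaces $W,W'$,
\begin{equation}\label{eq:submod}
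h(W\cap W')+h(W+W')\le h(W)+h(W').
\end{equation}
\end{itemize}

For $1\le j\le n$ define
$$
\eta_j=\sum_v\ \max_{I\subset\{1,\dots,n\},\ \#I=j}\ \sum_{i\in I}\ln|1/i|_v.
$$
The product formula gives $\eta_n=0$. The sequence $\eta_j$ is concave, and strictly so because of the term $v=\infty$.
Moreover $\eta_1=\ln\lcm(1,\dots,n)$. This least common multiple is $60$ for $n=5,6$, and at least $2^n$ for $n\ge7$ \cite{nair}. Hence
\begin{equation}\label{eq:eta}
\eta_1>(n-1)\ln2,\qquad\eta_j>\frac{n-j}{n-1}\,\eta_1\quad(1<j<n).
\end{equation}

\begin{lemma}\label{lem:generic}
There are a finite set $\mathcal C$ of words and a constant $c_1>0$ with the following property.
For any rational subspaces $W_1,\dots,W_{n-1}$ which meet $\Delta_n$ and have $\dim W_j=j$, some $C\in\mathcal C$ satisfies, for all $j$ and all integers $s\ge0$,
$$
h(T_n^sCW_j)\ge h(W_j)+s\eta_j-c_1,\qquad h(T_n^sCW_1)\le h(W_1)+s\eta_1+c_1.
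$$
\end{lemma}

\begin{proof}
Write $T_n=E\Lambda E^{-1}$ with $\Lambda=\diag(1,\frac12,\dots,\frac1n)$ and $E\in GL_n(\mathbb Q)$, so that the first coordinate of $E^{-1}x$ is $u(x)$.
Let $\Sigma$ consist of $\infty$ and the primes up to $n$.
For $v\in\Sigma$ and $j<n$ fix a set $I_{v,j}$ attaining the maximum in the definition of $\eta_j$.
For a prime $v$ we can and do choose it with $1\notin I_{v,j}$.
Let $X_{v,j}$ be the set of $j$-dimensional subspaces of $\mathbb Q_v^n$, where for $v=\infty$ we keep only those meeting $\Delta_n$. These sets are compact.

For $W\in X_{v,j}$ with wedge product $w$, let $\psi_{v,j}(g,w)$ be the coordinate of $\bigwedge^j(E^{-1}g)\,w$ with index $I_{v,j}$.
We claim that it is a nonzero polynomial in $g\in G$.
The $\mathbb Q_v$-points of $G$ act transitively on the $j$-dimensional subspaces not contained in $\ker u$. These are Zariski dense in the Grassmannian, which proves the claim if $W\not\subset\ker u$.
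They also act transitively on the $j$-dimensional subspaces of $\ker u$.
If $W\subset\ker u$, then $v$ is a prime, and $W$ can be moved to the span of the columns of $E$ indexed by $I_{v,j}$. This proves the claim.

The rational zeros of a nonzero polynomial over $\mathbb Q_v$ are zeros of some nonzero polynomial over $\mathbb Q$: expand the coefficients in a basis over $\mathbb Q$.
So, by Lemma \ref{lem:dense}, for each point of $\prod_{v,j}X_{v,j}$ there is a word at which none of the $\psi_{v,j}$ vanishes.
By compactness there are a finite set $\mathcal C$ of words and $\varepsilon>0$ such that, at each point of the product, some $C\in\mathcal C$ has
$|\psi_{v,j}(C,w)|_v\ge\varepsilon\|w\|_v$ for all $v\in\Sigma$ and all $j$.

Apply this to the given subspaces. For $v\in\Sigma$,
$$
\Bigl\|\textstyle\bigwedge^j(\Lambda^sE^{-1}C)\,w\Bigr\|_v\ge\varepsilon\,\|w\|_v\displaystyle\prod_{i\in I_{v,j}}|1/i|_v^s.
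$$
For $v\notin\Sigma$ the matrix $\Lambda$ is an isometry.
The matrices $E^{-1}C$ are isometries at all but finitely many such $v$, and change norms by bounded factors at the others.
Summing logarithms over $v$, and using that $E$ changes heights by a bounded amount, we get the first inequality.
The second follows in the same way from $\|\Lambda^sx\|_v\le\|x\|_v\max_i|1/i|_v^s$.
\end{proof}

The potential in the next proof is modelled on the functions used by Eskin and Margulis \cite{em} to prove recurrence of random walks on spaces of lattices.

\begin{lemma}\label{lem:vertex}
For every $H\ge1$ there is a vertex $p$ of depth at most $\log_2H+O(1)$ with the following properties.
The primitive integer vector $z$ on the ray through $p$ satisfies $|z|\ge H^{n-1}$.
There are $n-1$ linearly independent integral linear forms of norm $O(H)$ which vanish at $z$.
\end{lemma}

\begin{proof}
Let $l$ be the largest length of a word in $\mathcal C$. By \eqref{eq:eta} we can fix $s$ so large that
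$$
s\eta_1-c_1\ge(n-1)(s+l)\ln2,\qquad s\Bigl(\eta_j-\frac{n-j}{n-1}\eta_1\Bigr)\ge2c_1\quad(1<j<n).
$$
Let $b>0$ bound $|h(T_n^sCW)-h(W)|$ for all $C\in\mathcal C$ and all $W$.
For a vertex $p$ and a rational subspace $W\ni p$ of dimension $j$, put
$$
\phi(p,W)=\frac{n-j}{n-1}\,h(p)-h(W)-2b(j-1)(n-j).
$$
This is zero for $j=1$ and $j=n$. Call $p$ \emph{balanced} if $\phi(p,W)\le0$ for all $W\ni p$. The vertex $e_1$ is balanced.

Let $p$ be balanced, and let $W\ne W'$ both contain $p$ and have dimension $j$. Then $\dim(W\cap W')=j-k$ with $k\ge1$, and \eqref{eq:submod} gives
$$
\phi(p,W)+\phi(p,W')\le\phi(p,W\cap W')+\phi(p,W+W')-4bk^2\le-4b.
$$
So at most one subspace of each dimension $j$ has $\phi>-2b$.
Call it $W_j$; if there is none, let $W_j$ be any rational $j$-dimensional subspace containing $p$.
Choose $C$ by Lemma \ref{lem:generic} and put $A=T_n^sC$.

Then $Ap$ is a vertex, and it is balanced. Indeed, the subspaces containing it are the $AW$ with $W\ni p$. Let $1<j=\dim W<n$.
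If $W\ne W_j$, then $\phi(Ap,AW)\le\phi(p,W)+2b\le0$. If $W=W_j$, then
$$
\phi(Ap,AW)\le\phi(p,W)+\frac{n-j}{n-1}(s\eta_1+c_1)-s\eta_j+c_1\le0.
$$

In passing from $p$ to $Ap$, the depth grows by at most $s+l$, while the height grows by at least $(n-1)(s+l)\ln2$ and at most $b$.
Start from $e_1$ and stop as soon as $h(p)\ge(n-1)\ln H$.
Then $H^{n-1}\le|z|\le e^bH^{n-1}$, and the depth is at most $\log_2H+O(1)$.

Finally, $\phi\le0$ for hyperplanes says that every nonzero vector of the lattice $\mathbb Z^n\cap z^\perp$ has norm at least $c_2H$, with $c_2>0$.
This lattice has rank $n-1$ and covolume $|z|$. By Minkowski's second theorem all its successive minima are $O(H)$.
\end{proof}

\section{Proof of the main results}
We use the polar form of $f$, as is usual for Bernstein coefficients.
It is the symmetric $d$-linear form $F$ with $F(x,\dots,x)=f(x)$.
Each coefficient of $f(Ax)$ is a multinomial coefficient times $F(w_1,\dots,w_d)$, where the $w_i$ are the corresponding vertices of the cell $A\Delta_n$, with repetitions.
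If these values all have the same strict sign, then by multilinearity $F$ has that sign at all $d$-tuples of points of the cell.
In particular the sign is inherited by smaller cells.

The values $F(e_{i_1},\dots,e_{i_d})$ have absolute value at most $M$, so $|F(x_1,\dots,x_d)|\le M\prod_i\|x_i\|_1$.
Suppose $x,w_1,\dots,w_d\in\Delta_n$ and $\|w_i-x\|_1\le\delta\le1/d$. Replacing the arguments one at a time gives
\begin{equation}\label{eq:first}
|F(w_1,\dots,w_d)-f(x)|\le Md\delta,
\end{equation}
and expanding around $x$ gives
\begin{equation}\label{eq:second}
\Bigl|F(w_1,\dots,w_d)-f(x)-\frac1d\nabla f(x)\cdot\sum_i(w_i-x)\Bigr|\le M\bigl((1+\delta)^d-1-d\delta\bigr)\le Md^2\delta^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both parts the condition on coefficients is sufficient, since the cells of a given depth cover $\Delta_n$.
Let $\mu=\min_{\Delta_n}f$. Note that $K\ge4d^2$ and $Md^2/K=C_1/4$.

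(I) Suppose $\mu>0$, so that $\mu\ge C_1$ by Lemma \ref{lem:min}.
By Lemma \ref{lem:diam}, a cell of depth $C_p$ has diameter $\delta<2/\sqrt K$.
Let $w_1,\dots,w_d$ be vertices of this cell and let $x$ be their mean. The linear term in \eqref{eq:second} vanishes, so
$$
F(w_1,\dots,w_d)\ge\mu-Md^2\delta^2>\mu-C_1\ge0.
$$

(II) Let $p$ be a minimal point of $f$, and let $\Phi$ be the face containing $p$ in its relative interior.
Lemma \ref{lem:net} with $r=K^{-1/2}$ gives a vertex $v\in\Phi$ of depth at most $2\log_2(n^5K)$ with $\|v-p\|_1\le r$.
Since $\nabla f(p)\cdot(v-p)=0$, inequality \eqref{eq:second} gives
\begin{equation}\label{eq:vertex}
f(v)\le\mu+C_1/4.
\end{equation}
The coefficients of pure powers are the values of $f$ at vertices. So $\mu\le\kappa\le\mu+C_1/4$, and Lemma \ref{lem:min} yields the three statements about $\kappa$.

Now suppose $\mu<0$, so that $\mu\le-C_1$.
By Lemma \ref{lem:star}(a), after $\lceil\log_2(nK)\rceil$ further steps there is a cell within $2/K$ of $v$.
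Its depth is at most $3\log_2K+11\log_2n+1\le3\log_2(n^4K)$.
By \eqref{eq:first} and \eqref{eq:vertex}, at any $d$ of its vertices
$$
F\le\mu+C_1/4+2Md/K\le\mu+C_1/2<0.
$$
For the other term in $C_{nps}$, take a cell of depth $[\ln K/\ln\frac n{n-1}]+1$ containing $p$.
Its diameter is less than $2/K$, and \eqref{eq:first} with $x=p$ again gives $F<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds follow from Theorem \ref{thm:upper} and $\ln\frac n{n-1}>\frac1n$.
Indeed, for fixed $n$ we have $\ln K=O(d^{n-1}\ln(dM))$, and if also $d=2$, then $\ln K=(n+1)\ln M+O(1)$.
We prove the lower bounds.

(I) We modify the chain of squares in \cite[Example 10]{jp}.
Let $r=[d/2]\ge2$ and $B=[\sqrt M/4]$, so that $B\ge4$ and $B\ge\sqrt M/5$. Put
$$
g_j=x_j^r-Bx_{j+1}x_1^{r-1}\quad(1\le j<n),\qquad g=\sum_{j<n}g_j^2,\qquad\ell=x_1-Bx_2,
$$
so that $g_1=x_1^{r-1}\ell$. Consider
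$$
f_\pm=g+(x_n^r\pm g_1)^2,\qquad f_0=g-x_n^{2r-1}(x_1-x_n).
$$
Their coefficients have absolute value at most $B^2+(B+2)^2\le4B^2$, and each of their monomials involves at most three variables.
If $d$ is odd we use $uf_\pm$ and $uf_0$ instead. Their coefficients have absolute value at most $16B^2\le M$.

Let $k_1=0$ and $k_{j+1}=rk_j+1$, and put $k=(r-1)k_n=r^{n-1}-1$. All $g_j$ vanish at the point $p$ with $p_j=B^{-k_j}$.
For $m=m_p(M,n,d)$ and for $m=m_{nps}(M,n,d)$ we shall find a cell $A\Delta_n$ of depth $m$ all of whose vertices satisfy
\begin{equation}\label{eq:slab}
|\ell(v)|\le(3/B)^k.
\end{equation}
This suffices. By \eqref{eq:inv} we then have $1=\ell(AA^{-1}e_1)\le(3/B)^k(2n)^m$, and $B/3\ge\sqrt{M/225}$.

The forms $f_\pm$ are PD, since at a zero we get successively $x_n=0$, $x_{n-1}=0,\dots,x_1=0$.
Let $v$ be a vertex of a cell of depth $m_p(M,n,d)$ containing $p/u(p)$.
The polar forms of both forms of degree $d$ are positive at $(v,p,\dots,p)$, so their derivatives at $p$ in the direction $v$ are positive. Now
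$$
\nabla f_\pm(p)\cdot v=2p_n^r\left(rp_n^{r-1}v_n\pm\ell(v)\right),\qquad
\nabla(uf_\pm)(p)\cdot v=u(p)\nabla f_\pm(p)\cdot v+p_n^{2r},
$$
and $u(p)\ge1$. For either parity of $d$ we conclude that $|\ell(v)|\le(r+1)p_n^{r-1}=(r+1)B^{-k}$.
This gives \eqref{eq:slab}, because $r+1\le3^{r-1}\le3^k$.

The form $f_0$ is negative at $p$, so it is negative on a whole cell of depth $m_{nps}(M,n,d)$.
Let $x\ge0$ satisfy $f_0(x)<0$. Then $x_1>x_n>0$, and we scale $x$ so that $x_1=1$.
With $\tau=x_n^{r-1/2}\le x_n<1$ we have $|g_j(x)|\le\tau$ for all $j$.
Thus $x_{j+1}\le\beta\max\{x_j^r,\tau\}$, where $\beta=2/B$, and by induction $x_j\le\max\{\beta^{k_j},\beta\tau\}$.
Since $\beta\tau<x_n$, this gives $x_n\le\beta^{k_n}$ and $|\ell(x)|\le\tau\le\beta^k$.
Scaling back to $\Delta_n$ does not increase $|\ell|$, so \eqref{eq:slab} holds.

(II) All constants now depend only on $n$. By enlarging $c(n)$ we may assume that $M$ is large.
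Let $H$ be large, and take from Lemma \ref{lem:vertex} a vertex $p$ of depth $m_0\le\log_2H+O(1)$, the vector $z$, and the forms $\ell_1,\dots,\ell_{n-1}$.
Since $z$ is primitive, there is an integral linear form $\ell_0$ with $\ell_0(z)=1$.
Subtracting an integer combination of the $\ell_i$, we may assume that its norm is $O(H)$.
Put $\lambda(x)=\max_{i\ge1}|\ell_i(x)|$.

The $\ell_i$ with $i\ge1$ have norms $O(H)$ and generate a lattice in $z^\perp$ of covolume at least $H^{n-1}$.
Hence $|w|=O(\lambda(w)/H)$ for all $w\in z^\perp$.
Write $x\in\Delta_n$ as $\sigma z+w$ with $w\in z^\perp$. Then $|\sigma|\le H^{1-n}$, $\lambda(x)=\lambda(w)$ and $x-p=w-u(w)p$.
So there is a positive integer $R$, depending only on $n$, with
\begin{equation}\label{eq:lambda}
|\ell_0(x)|\le H^{1-n}+R\lambda(x),\qquad\|x-p\|_1\le R\lambda(x)/H\qquad(x\in\Delta_n).
\end{equation}
The quadratic forms below have coefficients $O(H^2)$. We take $H$ to be a small constant multiple of $\sqrt M$, so that these are bounded by $M$.

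First let $f=(R+1)^2\sum_{i\ge1}\ell_i^2-\ell_0^2$. It is negative at $p$.
If $x\in\Delta_n$ and $f(x)<0$, then $(R+1)\lambda(x)<|\ell_0(x)|$. By \eqref{eq:lambda}, $\lambda(x)<H^{1-n}$ and $\|x-p\|_1\le RH^{-n}$.
Let $m=\max\{m_0,m_{nps}(M,n,2)\}$. Then $f$ is negative on a cell of depth $m$, and this cell has a vertex other than $p$.
Lemma \ref{lem:star}(b) gives $(2n)^{-m_0}2^{-(m-m_0)}\le RH^{-n}$. Hence
$$
m\ge n\log_2H-m_0\log_2n-O(1)\ge(n-\log_2n)\log_2H-O(1).
$$
As $n-\log_2n>1$, this exceeds $m_0$ for large $H$. So $m=m_{nps}(M,n,2)$, and the lower bound for $m_{nps}$ follows.

Next let $t$ be the largest integer with $(2n)^{-m_0}(n/(n+2))^t\ge RH^{-n}$. Since $\ln(1+2/n)\le2/n$,
$$
t\ge\frac n2\bigl(n-\log_2(2n)\bigr)\ln H-O(1),
$$
which is positive for large $H$.
By Lemma \ref{lem:star}(c) and \eqref{eq:lambda}, some cell of depth $m_0+t$ has vertices $p$ and $v$ with $\lambda(v)\ge H^{1-n}$.
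After renumbering and changing a sign, we may assume $\ell_1(v)=\lambda(v)$. Let
$$
f=\sum_{i\ge1}\ell_i^2+\bigl(\ell_0-(R+1)\ell_1\bigr)^2.
$$
This form is PD, since $\ell_0,\dots,\ell_{n-1}$ are linearly independent. But $\ell_0(p)>0$, so \eqref{eq:lambda} gives
$$
F(p,v)=\ell_0(p)\bigl(\ell_0(v)-(R+1)\lambda(v)\bigr)\le\ell_0(p)\bigl(H^{1-n}-\lambda(v)\bigr)\le0.
$$
Thus some form in $\wds^{(m_0+t)}(f)$ has a coefficient which is not positive.
Since positivity of coefficients is inherited by smaller cells, $m_p(M,n,2)>m_0+t$. This is the lower bound for $m_p$.
\end{proof}

\end{document}
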